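# A LINEAR TEST OF WEAK EFFICIENCY FOR ARBITRARY MULTICRITERIA PROBLEMS, AND THE NUMBER OF CRITERIA IT NEEDS

Claude

*Autonomous unpublished manuscript*

Linear convolution of criteria describes the weakly efficient solutions of convex problems, but it misses solutions of discrete and other nonconvex problems (see [1]). A classical remedy is to convolve transformed criteria. R. E. Burkard, H. Keiding, J. Krarup and P. M. Pruzan [2], and V. A. Emelichev and O. A. Yanushkevich [3], did this for finite sets of valuations. D. Li [4] did it for Pareto frontiers satisfying regularity conditions. These transformations must be adjusted to the problem, and they are expensive. On the grid $\{1,\dots,M\}^n$ the exponential test of [3] uses numbers as large as $n^M$, whose length is exponential in the length of the data.

We ask whether these drawbacks disappear when a fixed finite number of auxiliary criteria is allowed. They do, and we find the number required, up to a factor polynomial in $n$.

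- For Pareto dominance there is one list of $3^{n+O(\log n)}$ continuous auxiliary criteria whose linear convolutions test weak efficiency in **every** subset of $\mathbb R^n$. On $\{1,\dots,M\}^n$, a list of $3^{n+O(\log n)}$ criteria tests efficiency itself with integers of $O(n\log(nM))$ bits (Theorem 1).
- At least $2\cdot3^{n-1}-1$ criteria are necessary, both for a test valid for all sets and for tests on grids with polynomially bounded integer values (Theorem 2).
- For dominance by a semialgebraic ordering cone, tests of either kind exist if and only if the cone is polyhedral (Theorem 3).

In these tests the weights are tied to the valuation being tested, and the convolutions are not monotone. For arbitrary sets neither this nor the restriction to weak efficiency can be avoided (Theorem 4).

Let $n\ge2$ and $N_n=\{1,\dots,n\}$. An *ordering cone* is a closed convex pointed cone $K\subset\mathbb R^n$ with nonempty interior (cf. [5]). The Pareto cone is $K=\mathbb R^n_+$. For $Y\subseteq\mathbb R^n$ the sets of efficient and weakly efficient valuations are

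$$P(Y)=\{z\in Y:\ z-y\notin K\setminus\{0\}\ \ \forall y\in Y\},\qquad S(Y)=\{z\in Y:\ z-y\notin\operatorname{int}K\ \ \forall y\in Y\}.$$

A *linear test of efficiency of order $m$* on a set $D\subseteq\mathbb R^n$ consists of auxiliary criteria $\Phi:D\to\mathbb R^m$ and weights $\lambda:D\to\mathbb R^m$ such that, for all $Y\subseteq D$ and $z\in Y$,

$$z\in P(Y)\iff \langle\lambda(z),\Phi(z)\rangle=\min\{\langle\lambda(z),\Phi(y)\rangle:\ y\in Y\}.\tag{1}$$

A linear test of *weak* efficiency is defined with $S(Y)$ in place of $P(Y)$. No regularity of $\Phi$ or $\lambda$ is assumed. The weights can always be made positive with sum $1$ by adding the criterion $-\sum_j\Phi_j$.

Nothing is gained by allowing a set of admissible weight vectors at $z$ and asking that one of them work. The vector that works for the largest $Y$ in which $z$ is (weakly) efficient can serve as $\lambda(z)$. Thus [3] gives, for the Pareto cone, a test of order $n$ on each finite $D$.

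We say that $K$ has *small tests of order $m$* if the following holds for some constant $C$ and infinitely many $M$: there is a test of efficiency or of weak efficiency of order $m$ on $N_M^n$ whose criteria take integer values of modulus at most $M^C$.

Put $u(y)=(\Phi(y),1)$, $v(z)=(\lambda(z),-\langle\lambda(z),\Phi(z)\rangle)$ and

$$A(y,z)=\langle u(y),v(z)\rangle=\langle\lambda(z),\Phi(y)-\Phi(z)\rangle .$$

Considering two-point sets, we see that (1) means $A(y,z)<0\iff z-y\in K\setminus\{0\}$. Its weak version means $A(y,z)<0\iff z-y\in\operatorname{int}K$. In both cases

$$A(y,z)<0\ \text{ if } z-y\in\operatorname{int}K,\qquad A(y,z)\ge0\ \text{ if } z-y\notin K.\tag{2}$$

Our construction uses a curve whose squared chords are nearly equal to the increments of the parameter. Such curves are due to J.-P. Kahane [6]; see also P. Assouad [7]. We include a proof.

**LEMMA 1.** *There are $d=O(n\log^2n)$ and a continuous map $\gamma:\mathbb R\to\mathbb R^d$ with $\gamma(0)=0$ such that*

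$$\Big|\,|\gamma(s)-\gamma(t)|^2-|s-t|\,\Big|\le\frac{|s-t|}{4n}\qquad\forall s,t\in\mathbb R .$$

*Proof.* Let $0<\delta\le1/2$ and let $p\ge1/\delta$ be an integer. For $k\in\mathbb Z$ and $j\in N_p$ put

$$\omega_k=e^{k\delta},\qquad g_k(s)=\omega_k^{-1/2}(e^{i\omega_ks}-1),\qquad \gamma_j(s)=\sqrt{\delta/\pi}\sum_{k\equiv j\ (\mathrm{mod}\ p)}g_k(s).$$

The series converge locally uniformly and define a map $\gamma$ into $\mathbb C^p=\mathbb R^{2p}$. Let $x=|s-t|>0$ and $\tau_k=k\delta+\log x$. Then

$$|g_k(s)-g_k(t)|^2=xf(\tau_k),\qquad f(\tau)=e^{-\tau}(2-2\cos e^\tau).$$

We have $0\le f(\tau)\le4e^{-|\tau|}$, $|f'(\tau)|\le6\min(1,e^\tau)$ and $\int f=\pi$. Using the bound on $f'$ for $\tau\le\log(1/\delta)$ and the bound on $f$ beyond, we obtain

$$\delta\sum_kf(\tau_k)=\pi+O(\delta\log(1/\delta)).$$

This accounts for the diagonal terms of $|\gamma(s)-\gamma(t)|^2$. Since $|\tau_k|+|\tau_{k+lp}|\ge(|\tau_k|+lp\delta)/2$, the cross terms contribute at most

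$$\frac{8\delta x}{\pi}\sum_{l\ge1}\sum_ke^{-|\tau_k|/4-lp\delta/4}=O(xe^{-p\delta/4}).$$

Take $\delta=c_1/(n\log n)$ and $p=\lceil c_2\delta^{-1}\log n\rceil$, with $c_1$ a small and $c_2$ a large absolute constant. ∎

The next proof adds approximate signs and clears the denominators, a device of R. Beigel, N. Reingold and D. Spielman [8]. They approximate the sign by rational functions, whose degree grows with the range of the argument. Lemma 1 supplies a single approximation valid on the whole line.

**THEOREM 1.** *Let $K=\mathbb R^n_+$.*

*(a) There is a linear test of weak efficiency on $\mathbb R^n$, with continuous criteria and weights, of order $O(3^nn^2\log^2n)$.*

*(b) For every $M$ there is a linear test of efficiency on $N_M^n$ of order $O(3^nn^3\log^2n)$, whose criteria and weights are integers of $O(n\log(nM))$ bits.*

*Proof.* (a) Define

$$F_z(y)=(n-1)\prod_{j=1}^n(y_j-z_j)^2+\sum_{i=1}^n(y_i-z_i)\,|\gamma(y_i)-\gamma(z_i)|^2\prod_{j\ne i}(y_j-z_j)^2 .\tag{3}$$

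If $y_i=z_i$ for some $i$, then $F_z(y)=0$. Otherwise $F_z(y)$ has the sign of

$$n-1+\sum_{i=1}^n\rho_i,\qquad \rho_i=\frac{|\gamma(y_i)-\gamma(z_i)|^2}{y_i-z_i},\qquad |\rho_i-\operatorname{sgn}(y_i-z_i)|\le\frac1{2n}.\tag{4}$$

The sum in (4) is at most $-1/2$ if $y_i<z_i$ for all $i$, and at least $1/2$ if not. Hence $F_z(y)<0=F_z(z)$ exactly when $z-y\in\operatorname{int}K$.

As a function of $y$, expression (3) is a linear combination of the products

$$\psi(y_i)\prod_{j\ne i}y_j^{\alpha_j},\qquad i\in N_n,\quad\alpha_j\in\{0,1,2\}.$$

Here $\psi(s)$ is one of the $2d+5$ functions $1,\ s,\ s^2,\ |\gamma(s)|^2,\ s|\gamma(s)|^2,\ \gamma_l(s),\ s\gamma_l(s)$ with $l\in N_d$. Take these products as the criteria. There are at most $n(2d+5)3^{n-1}$ of them, and their coefficients are continuous in $z$.

(b) Round the values of $\gamma$ at multiples of $1/2$ to the lattice $L^{-1}\mathbb Z^d$. The chords between distinct such points are longer than $1/2$, so the estimate in (4) survives for a suitable integer $L=O(n\sqrt d)$. With the rounded curve consider

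$$|y-z|^2\,F_{z+(1/2,\dots,1/2)}(y),\qquad y,z\in N_M^n .$$

This function vanishes at $y=z$. It is negative if $y\le z$ and $y\ne z$, and positive otherwise. It is a linear combination of the criteria of (a), multiplied by $1,y_1,\dots,y_n$ or $|y|^2$. After the denominators are cleared, all criteria and weights are integers of modulus $(nM)^{O(n)}$. ∎

The convolution (3) can be evaluated from the values of $\gamma$ in $O(nd)$ arithmetic operations, without expanding it.

We turn to lower bounds. First we reduce both kinds of tests to one object. Boxes and open sets below are nonempty, and boxes are open.

A *scheme of dimension $r\ge1$* for $K$ consists of a box $Q\subset\mathbb R^n$ and sets $\mathcal U,\mathcal V\subset Q\times\mathbb R^r$ with two properties. First, for $(y,\xi)\in\mathcal U$ and $(z,\eta)\in\mathcal V$,

$$\langle\xi,\eta\rangle\le0\ \text{ if }z-y\in\operatorname{int}K,\qquad\langle\xi,\eta\rangle\ge0\ \text{ if }z-y\notin K.\tag{5}$$

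Second, over every open subset of $Q$ the vectors of $\mathcal U$ span $\mathbb R^r$, and $\mathcal V$ has a nonzero vector.

**LEMMA 2.** *Suppose that $K$ has a linear test of weak efficiency of order $m$ on an open set, or small tests of order $m$. Then $K$ has a scheme of dimension at most $m+1$.*

*Proof.* In the first case choose a box $Q$ for which $E=\operatorname{span}u(Q)$ has the least dimension. Then $u$ spans $E$ over every open subset of $Q$. By (2), the projection of $v(z)$ on $E$ is nonzero for every $z\in Q$. The graphs of $u$ and of this projection form a scheme.

In the second case let $M$ be large. Starting from $N_M^n$, pass from a lattice cube of side $L$ to a subcube of side at least $\sqrt L$ whenever this lowers the dimension of the span of $u$. There are at most $m$ such steps. We reach a cube of side $L\ge M^{2^{-m}}$ in which all subcubes of side at least $\sqrt L$ give the same span $E$. Let $r=\dim E$.

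For such a subcube $I$, let $l(I)$ be its side. Let $\operatorname{vol}I$ be the largest $r$-dimensional volume of a parallelepiped spanned by $r$ vectors of $u(I)$. The vectors are integral and polynomially bounded, so $1\le\operatorname{vol}I\le L^{C_1}$ with $C_1$ independent of $M$.

Choose $I$ minimizing $\operatorname{vol}I/l(I)^{4C_1}$. Comparison with the whole cube gives $l(I)\ge L^{3/4}$. Therefore, for fixed $\delta>0$ and large $M$,

$$I'\subseteq I,\quad l(I')\ge\delta\,l(I)\quad\Longrightarrow\quad\operatorname{vol}I'\ge\delta^{4C_1}\operatorname{vol}I .\tag{6}$$

Use the vectors realizing $\operatorname{vol}I$ as a basis of $E$. By Cramer's rule, all $u(y)$ with $y\in I$ have coordinates in $[-1,1]$. Write the restrictions of the functionals $v(z)$ to $E$ in the dual basis, discard those that vanish, and normalize the rest to unit length.

Now rescale $I$ to the unit cube. Pass to a sequence of values of $M$ along which $r$ is constant and both graphs converge in the Hausdorff metric. Over the open unit cube the limits satisfy (5), and (6) gives the spanning property. By (2), at a fixed distance from the boundary no $v(z)$ is discarded once $M$ is large. So the limits form a scheme. ∎

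A subset of a box is *residual* if its complement is of the first category. We use the Kuratowski–Ulam theorem: a residual subset of a product has residual sections over a residual set of points [9, Theorem 8.41].

A *kernel of rank at most $r$* on a box is a function $A(y,z)=\langle u(y),v(z)\rangle$, where $u,v$ are continuous maps from a residual set $G$ to $\mathbb R^r$. It is *nondegenerate* if it does not vanish identically on $(O\cap G)\times(O'\cap G)$ for any open subsets $O,O'$ of the box. This property persists when we shrink the box or the residual set.

**LEMMA 3.** *If $K$ has a scheme of dimension $r$, then on some box there is a nondegenerate kernel of rank at most $r$ whose vectors $u(y),v(z)$ satisfy (5).*

*Proof.* Take a scheme of the least possible dimension, again denoted by $r$. Consider any pair of sets satisfying (5), of which one spans $\mathbb R^r$ over every open set, while the other has a nonzero vector over every open set. Then the second also spans $\mathbb R^r$ over every open set. Otherwise we could choose a box over which its span $E$ has the least dimension and project the first set on $E$. This would give a scheme of smaller dimension.

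Normalize the nonzero vectors of $\mathcal U$ and take the closure in $Q\times S^{r-1}$. This preserves (5) and gives a closed set projecting onto $Q$. By Zorn's lemma it contains a minimal closed set $\mathcal U_0$ projecting onto $Q$.

The set of points whose fibre in $\mathcal U_0$ has diameter less than $\varepsilon$ is open. It is also dense. Indeed, let $(y,\xi)\in\mathcal U_0$ with $y$ in an open set $O$, and let $B$ be the open ball of radius $\varepsilon/3$ about $\xi$. By minimality $\mathcal U_0\setminus(O\times B)$ does not project onto $Q$, so some fibre over $O$ lies in $B$.

Hence over a residual set $\mathcal U_0$ is the graph of a continuous map $u$ with unit values. Construct $v$ from $\mathcal V$ in the same way. Apply the first paragraph to $(\mathcal U,\mathcal V)$, then to $(u,\mathcal V)$, then to $(u,v)$. It shows that $u$ and $v$ both span $\mathbb R^r$ over every open set. So their kernel is nondegenerate. ∎

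In the next two lemmas we write $y=(s,y')$ and $G_s=\{y':(s,y')\in G\}$.

**LEMMA 4.** *Given a kernel, one can shrink its box to $I\times Q'$, and shrink $G$, so that the following holds. There are a residual set $R\subseteq I$ with $G\subseteq R\times Q'$, and continuous families of subspaces $V_s,V'_s$ $(s\in R)$ of constant dimensions. For every $s\in R$ the section $G_s$ is residual, and over every open subset of $Q'$ the map $u(s,\cdot)$ spans $V_s$ and the map $v(s,\cdot)$ spans $V_s'$.*

*Proof.* By the Kuratowski–Ulam theorem we may assume that the nonempty sections are residual and are indexed by a residual set $R$. Let $V_s(O)$ be the span of $u(s,y')$ over $y'\in O\cap G_s$. The sections are dense and $u$ is continuous. So each vector of $V_s(O)$ is a limit of vectors of $V_t(O)$ as $t\to s$ in $R$.

Choose $I\times Q'$ to minimize $p=\max_{s\in I\cap R}\dim V_s(Q')$. For each rational box $O\subseteq Q'$, the set of $s$ with $\dim V_s(O)=p$ is then open and dense in $I\cap R$. Replace $R$ by the intersection of these countably many sets. On it $V_s=V_s(Q')$ has constant dimension and is therefore continuous. Repeat the argument for $v$. ∎

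**LEMMA 5.** *Let $A\ge0$ be a nondegenerate kernel of rank at most $r$ on a box in $\mathbb R^k$. Suppose that $A(y,z)=0$ whenever $y_i=z_i$ for some $i$. Then $r\ge3^k$.*

*Proof.* For $k=0$ the kernel is a positive number and $r\ge1$. For $k\ge1$ we construct a kernel with the same properties in $k-1$ variables and of rank at most $r/3$.

Apply Lemma 4. By hypothesis $V_s\perp V'_s$. Fix $s_0\in R$ and write

$$\mathbb R^r=V\oplus V'\oplus W,\qquad V=V_{s_0},\quad V'=V'_{s_0},$$

with orthogonal summands. For $s\in R$ near $s_0$, let $T_s:V\to V_s$ and $T'_s:V'\to V'_s$ be the inverses of the orthogonal projections. Define bilinear forms on $V\times V'$ by $B_{st}(\xi,\eta)=\langle T_s\xi,T'_t\eta\rangle$. Since $B_{ss}=B_{tt}=0$,

$$(B_{st}+B_{ts})(\xi,\eta)=-\langle(T_s-T_t)\xi,\ (T'_s-T'_t)\eta\rangle .$$

The first vector on the right lies in $V'\oplus W$ and the second in $V\oplus W$. Only their components in $W$ contribute. Hence

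$$\operatorname{rank}(B_{st}+B_{ts})\le\min(\dim V,\dim V',\dim W)\le r/3.\tag{7}$$

By nondegeneracy there are $s_\nu,t_\nu\to s_0$ in $R$ with $B_{s_\nu t_\nu}\ne0$. Divide $B_{s_\nu t_\nu}$ and $B_{t_\nu s_\nu}$ by the sum of their norms. Along a subsequence they tend to forms $B^+$ and $B^-$, not both zero.

Let $G'$ be the intersection of $G_{s_0}$ and all $G_{s_\nu},G_{t_\nu}$. It is residual. For $y',z'\in G'$, the number $A((s_\nu,y'),(t_\nu,z'))$ is the value of $B_{s_\nu t_\nu}$ at the projections of $u(s_\nu,y')$ on $V$ and of $v(t_\nu,z')$ on $V'$. The same holds with $s_\nu$ and $t_\nu$ exchanged. Passing to the limit, we find that both kernels

$$A^\pm(y',z')=B^\pm\big(u(s_0,y'),v(s_0,z')\big)$$

are nonnegative and vanish when $y'$ and $z'$ have a common coordinate.

By the spanning property in Lemma 4, a nonzero form gives a nondegenerate kernel. Since $A^+$ and $A^-$ are nonnegative, $A^++A^-$ is nondegenerate. By (7) its rank is at most $r/3$. ∎

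**THEOREM 2.** *Let $K=\mathbb R^n_+$. If there is a linear test of weak efficiency of order $m$ on an open set, or if there are small tests of order $m$, then*

$$m\ge2\cdot3^{n-1}-1 .$$

*Consequently, the least order of a test of weak efficiency on $\mathbb R^n$ and the least order of small tests are both $3^{n+O(\log n)}$.*

*Proof.* Lemmas 2 and 3 give a nondegenerate kernel $A$ of rank at most $r=m+1$ satisfying (5). If $y,z\in G$ and $z-y\in\partial K$, then $A(y,z)=0$. This follows by continuity, since $z$ is a limit of points of $G$ lying on either side of $y+\partial K$.

Apply Lemma 4 with the $i$-th coordinate as $s$. The kernel vanishes at $((s,y'),(s,z'))$ whenever all coordinates of $z'-y'$ are positive. Such pairs $(y',z')$ include a product of two open subsets of $Q'$. Hence $V_s\perp V_s'$, that is, $A(y,z)=0$ whenever $y_i=z_i$. Do this successively for $i=n,\dots,1$.

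For the first coordinate, nondegeneracy provides $s>t$ in $R$ such that $V_s$ and $V'_t$ are not orthogonal. The kernel $A((s,y'),(t,z'))$ on $G_s\cap G_t$ is then nondegenerate. It is nonnegative by (5), and it vanishes when $y'$ and $z'$ have a common coordinate. Its rank is at most $\min(\dim V_s,\dim V'_t)$. This is at most $r/2$, because the dimensions are constant and $V_s\perp V_s'$. Lemma 5 gives $r/2\ge3^{n-1}$.

The last assertion follows from Theorem 1. ∎

The tests of Theorem 1 use rough functions such as $\gamma$. We now show that a curved face of the cone forces smoothness, and that smoothness then makes a test impossible. Gaining regularity by integrating an equation is a standard idea in the theory of functional equations (see [10]). We need two known facts.

- If $\sigma$ is a smooth compactly supported measure on a $C^\infty$ hypersurface whose second fundamental form vanishes nowhere, then $|\hat\sigma(\xi)|\le C(1+|\xi|)^{-1/2}$ [11]. So convolution with $\sigma$ maps the Sobolev space $H^s$ into $H^{s+1/2}$.
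- For $s\ge0$, the continuous functions in $H^s_{\rm loc}$ form an algebra, which contains the reciprocal of each of its nowhere vanishing members [12, Section 2.8].

Given a hypersurface $\Sigma\subset\mathbb R^n$, call a pair $(y,z)$ *adjacent* if $z-y\in\Sigma$.

**LEMMA 6.** *Let $\Sigma$ be a $C^\infty$ hypersurface whose second fundamental form vanishes nowhere, and let $O,O'$ be open sets such that $O\times O'$ contains an adjacent pair. Let $a,b$ be continuous maps into $\mathbb R^r$, defined on residual sets $G\subseteq O$ and $G'\subseteq O'$. Suppose that $a(y)\perp b(z)$ for all adjacent pairs in $G\times G'$.*

*Then for every integer $\rho$ one can shrink $O,O',\Sigma$ to open subsets, still with an adjacent pair, and shrink the residual sets, so that there is a $C^\rho$ field of subspaces $E'(z)$ on $O'$ with*

$$b(z)\in E'(z)\quad(z\in G'),\qquad a(y)\perp E'(z)\quad\text{for adjacent }(y,z)\in G\times O'.$$

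*Proof.* We first construct a continuous field. Let $D$ be the set of $z\in O'$ for which $\{k\in\Sigma:z-k\in O\setminus G\}$ is of the first category in $\Sigma$. By the Kuratowski–Ulam theorem $D$ is residual.

More is true: for **every** $y$, the set $\{k\in\Sigma:y+k\in O'\setminus D\}$ is of the first category. Indeed, the Gauss map of $\Sigma$ is nowhere locally constant. So $(k,k')\mapsto y+k-k'$ is a submersion on a dense open subset of $\Sigma^2$. The preimage of $O\setminus G$ is therefore of the first category, and the Kuratowski–Ulam theorem applies again.

For $z\in D$ let $Z(z)$ be the span of $a(y)$ over all adjacent $y\in G$. Such $y$ are dense in $O\cap(z-\Sigma)$. So each vector of $Z(z)$ is a limit of vectors of $Z(z')$ as $z'\to z$ in $D$. Among the points of $D$ that are adjacent to a point of $O$, take one with the largest $\dim Z$. Shrink $O'$ around it so that $Z$ has constant dimension, and hence is continuous, on $D\cap O'$.

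For every $y\in O$ let $E(y)^\perp$ be the span of the subspaces $Z(z)^\perp$ over all adjacent $z\in D\cap O'$. By the second paragraph, such $z$ are dense in $O'\cap(y+\Sigma)$. The same argument now lets us shrink $O$ so that $E$ is continuous on all of $O$. Replace $G'$ by $G'\cap D$. Then $a(y)\in E(y)$ for $y\in G$, and $E(y)\perp b(z)$ for adjacent $(y,z)\in O\times G'$.

Now suppose that a continuous field $E$ with these two properties has its orthogonal projector $\Pi$ in $H^s_{\rm loc}$. Initially $s=0$. Take an adjacent pair $(y_0,z_0)$ and a function $\chi\in C_c^\infty(O)$ with $\chi\ge0$ and $\chi(y_0)>0$. Take a smooth compactly supported measure $\sigma\ge0$ on $\Sigma$ with positive density at $z_0-y_0$. The matrix function

$$\Gamma(z)=\int\chi(z-k)\,\Pi(z-k)\,d\sigma(k)$$

is continuous, positive semidefinite and of class $H^{s+1/2}$.

Replace $O$ and $\Sigma$ by the sets where $\chi$ and the density are positive. Then $E'(z)=\ker\Gamma(z)$ consists of the vectors orthogonal to $E(y)$ for all adjacent $y$. In particular $b(z)\in E'(z)$, and $a(y)\perp E'(z)$ for adjacent pairs.

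As before, shrink $O'$ so that $\Gamma$ has constant rank $p$. If $e_i$ denotes the $i$-th elementary symmetric function of the eigenvalues, the projector on $E'$ is

$$e_p(\Gamma)^{-1}\sum_{i=0}^p(-1)^ie_{p-i}(\Gamma)\,\Gamma^i .$$

It is continuous and lies in $H^{s+1/2}_{\rm loc}$.

Exchange the roles of the two sides, replacing $\Sigma$ by $-\Sigma$, and repeat. Each step gains half a derivative. The Sobolev embedding theorem completes the proof. ∎

**LEMMA 7.** *Suppose that an open part of $\partial K$ is a $C^\infty$ hypersurface whose second fundamental form is not identically zero. Then $K$ has no scheme.*

*Proof.* Suppose it has one, and let $A=\langle u,v\rangle$ be the kernel given by Lemma 3, with $u,v$ taking values in $\mathbb R^r$. Let $\Sigma\subset\partial K\setminus\{0\}$ be an open piece on which the second fundamental form vanishes nowhere. Fix $e\in\operatorname{int}K$.

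We prove the following assertion by descending induction on $p$: *for every $\rho$ there is a box on which $v$, restricted to a residual set, lies in a $C^\rho$ field of subspaces of dimension at most $p$.* For $p=r$ it is trivial, and for $p=0$ it contradicts nondegeneracy.

Assume it for $p$. On a box $Q$ we may then write

$$v=\sum_{i=1}^p\eta_if_i,$$

where the $f_i$ are linearly independent and of class $C^{\rho+2r}$, and the $\eta_i$ are continuous on $G$. (If the field has smaller dimension, there is nothing to prove.)

Let $g$ be a $C^r$ map into $\mathbb R^r$, and let $\partial_k$ denote differentiation along $k$. Take the largest $l\le r$ for which $g,\partial_kg,\dots,\partial_k^{l-1}g$ are independent at some $(z,k)\in Q\times\Sigma$. Near this point, $\partial_k^lg$ is a linear combination of these vectors with continuous coefficients. Shrinking $Q$ and $\Sigma$ finitely many times, we may thus assume:

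- each $\partial_e^jf_i$ with $j<r$ satisfies a linear homogeneous differential equation along every line with direction $k\in\Sigma$;
- each $f_i$ satisfies such an equation, of order at most $r$, along every line with direction $e$.

For $y\in G$ and $z\in Q$ put

$$c_j(y,z)=\big(\langle u(y),\partial_e^jf_i(z)\rangle\big)_{i\in N_p}.$$

Let $j$ be the least index such that $c_j(y,y+tk)\ne0$ for some $y\in G$, $k\in\Sigma$ and real $t$. Such an index exists, and $j<r$. Otherwise the equation along $e$ would give $c_0(y,y+tk+he)=0$ for all admissible $t,k,h$. Since $e$ is transversal to $\Sigma$, the kernel would vanish on an open set of pairs.

By the equation along $k$, the function $t\mapsto c_j(y,y+tk)$ vanishes on no interval. We may therefore choose $t>0$ if $j$ is even, and $t<0$ if $j$ is odd. Take neighbourhoods $O$ of $y$ and $O'$ of $y+tk$ such that $c_j$ vanishes nowhere on $(O\cap G)\times O'$. From now on adjacency refers to the hypersurface $t\Sigma$.

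Put $b=\sum_i\eta_i\,\partial_e^jf_i$. Let $G'$ be the residual set of $z\in G\cap O'$ such that $z+he\in G$ for a set of $h$ dense near $0$. For an adjacent pair $(y,z)\in(O\cap G)\times G'$, Taylor's formula and the minimality of $j$ give

$$A(y,z+he)=\frac{h^j}{j!}\big(\langle u(y),b(z)\rangle+o(1)\big),\qquad h\to0,\quad z+he\in G.\tag{8}$$

If $j$ is even, then $z-y\in\partial K$. By (5), the left side of (8) is nonpositive for $h>0$ and nonnegative for $h<0$. If $j$ is odd, then $z-y\in-K\setminus\{0\}$, which lies outside $K$. The left side is then nonnegative for all small $h$. In both cases $\langle u(y),b(z)\rangle=0$.

Apply Lemma 6 with $a=u$ to obtain a $C^\rho$ field $E'$. Let $T(z)$ be the linear map sending $\eta\in\mathbb R^p$ to the projection of $\sum_i\eta_i\partial_e^jf_i(z)$ on $E'(z)^\perp$. It is of class $C^\rho$, and it annihilates the coordinate vector of $v(z)$ for $z$ in a residual set. It is not identically zero, since otherwise $c_j$ would vanish at adjacent pairs.

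On a box where the rank of $T$ is maximal, the subspaces $\{\sum_i\eta_if_i(z):\eta\in\ker T(z)\}$ form a $C^\rho$ field of dimension less than $p$ containing $v$. The induction is complete. ∎

**THEOREM 3.** *For a semialgebraic ordering cone $K$ the following conditions are equivalent:*

*(i) $K$ is polyhedral;*

*(ii) there is a linear test of weak efficiency on $\mathbb R^n$ with continuous criteria and weights;*

*(iii) there is a linear test of weak efficiency on some open set;*

*(iv) $K$ has small tests of some order.*

*Conditions (ii)–(iv) also fail for every ordering cone, semialgebraic or not, that satisfies the hypothesis of Lemma 7.*

*Proof.* Let $K=\{w:\ell_i(w)\ge0\ \forall i\in N_k\}$ with nonzero linear forms $\ell_i$. The map $(\ell_1,\dots,\ell_k)$ is injective and carries $K$-dominance, strict or not, to Pareto dominance in $\mathbb R^k$. Hence Theorem 1(a) gives (ii), and (ii) implies (iii).

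To obtain (iv), replace each $\ell_i$ by an integer form having the same signs on $\{-M,\dots,M\}^n$. Its coefficients must satisfy a solvable system of linear equations and inequalities with integer entries of modulus at most $M$. By Cramer's rule they can be taken of size $(nM)^{O(n)}$. Now apply Theorem 1(b) in $\mathbb R^k$.

The last assertion follows from Lemmas 2 and 7. It remains to check that a nonpolyhedral semialgebraic cone satisfies the hypothesis of Lemma 7. Its boundary is a finite union of connected analytic manifolds [13, Section 2.9]. Those of dimension $n-1$ are open in $\partial K$, and their union is dense in it. If all of them were flat, $\partial K$ would lie in finitely many hyperplanes, and $K$ would be polyhedral. ∎

Thus there is no test of either kind for the circular cones with $n\ge3$, or for the Loewner order on symmetric matrices of size at least two. We do not settle the case of nonpolyhedral cones that have no smooth curved piece of boundary.

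The form of Theorem 1(a) cannot be brought closer to that of the finite case.

**THEOREM 4.** *Let $K=\mathbb R^n_+$. There is no linear test of efficiency on $\mathbb R^n$. There is also no linear test of weak efficiency on $\mathbb R^n$ in which every convolution $\langle\lambda(z),\Phi(\cdot)\rangle$ strictly increases when all coordinates strictly increase.*

*Proof.* Write $(s,t)$ for the point $(s,t,\dots,t)$. For any $f:\mathbb R\to\mathbb R^r$, only countably many $s$ have a neighbourhood of $f(s)$ containing no $f(s')$ with $s'>s$. Indeed, each rational ball serves at most one $s$. The same holds with $s'<s$.

For a test of efficiency, $A((s',0),(s,1))<0$ exactly when $s'\le s$. So for $f(s)=u(s,0)$ every $s$ has such a neighbourhood, a contradiction.

For a test of weak efficiency and rational $t<\tau$, the number $A((s',t),(s,\tau))$ is negative for $s'<s$ and nonnegative for $s'=s$. Hence $A((s,t),(s,\tau))=0$ for all but countably many $s$. Fix an $s$ for which this holds for all rational $t<\tau$.

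Choose an interval over whose rational points the span of $u(s,t)$ has the least dimension. Let $\tau$ be a rational point inside it, and put $z=(s,\tau)$. The rational points to the left of $\tau$ already give the whole span. So $A((s,t),z)=0$ also for rational $t>\tau$ in the interval. But monotonicity would give $A((s,t),z)>A((s-1,\tau),z)\ge0$. ∎

In particular, no finite list of auxiliary criteria admits a family of weights whose minimizers are, for every $Y\subseteq\mathbb R^n$, exactly the points of $S(Y)$. Each convolution in such a family would have to be monotone in the above sense.

We finish by comparing these theorems with known results. The minimax convolutions $\max_i(y_i-z_i)$ also test weak efficiency in all sets (see [1]), but they span an infinite-dimensional space. If the auxiliary criteria on $N_M^n$ are polynomials, their degree must grow with $M$, by a theorem of M. Minsky and S. Papert [14]. For fixed $n$ the required degree is of order $\log M$ [8], [15]. Theorem 1(b) removes the dependence of the number of criteria on $M$ while keeping their values polynomially bounded.

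On a finite set, a linear test is a low-rank sign representation of the dominance relation. Lower bounds for such representations with arbitrary real entries are studied in [16] and [17]. Bounds of that kind cannot give Theorem 2, because by [3] Pareto dominance has a test of order $n$ on every finite set.

Nor can they give Theorem 3. Let $K$ be the circular cone $\{w:w_1\ge0,\ q(w)\ge0\}$, where $q(w)=w_1^2-w_2^2-\dots-w_n^2$, and let $D$ be finite. Choose $\varepsilon>0$ smaller than all nonzero values $|q(z-y)|$ on $D$, and then a large number $a$. The convolutions

$$\varepsilon a^{y_1-z_1}-q(z-y)$$

form a test of efficiency of order $n+2$ on $D$. By Theorem 3, for $n\ge3$ no tests of fixed order for this cone can have polynomially bounded integer criteria. By Theorem 2, the same is true for the Pareto cone at every order below $2\cdot3^{n-1}-1$.
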